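\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Pb}{\mathbf{P}}
\newcommand{\Ib}{\mathbf{I}}
\newcommand{\Gb}{\mathbf{G}}
\newcommand{\Wb}{\mathbf{W}}
\newcommand{\Ab}{\mathbf{A}}
\newcommand{\Ub}{\mathbf{U}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{property}{Property}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}
\title{Diffusion in a constant number of rounds: approximate non-negative factorization of sparse non-negative systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we study the number of rounds of diffusion needed to solve $X=\Pb X+B$ approximately, when $\Pb$ is non-negative with spectral radius less than one and auxiliary nodes and links may be prepared in advance. Let $L$ count the nodes and links of $\Pb$. We show that, for every integer $k\ge1$ and every $\eps\in(0,1/2]$, some product of $O(k^2\eps^{-1}\log\eps^{-1})$ non-negative matrices, with $L^{1+1/k}(k/\eps)^{O(1)}$ non-zero entries in all, maps every $B\ge0$ to its solution with relative $L_1$ error at most $\eps$. For fixed $k$ and $\eps$, the number of rounds thus depends neither on the dimension nor on the spectral radius. No symmetry is assumed. We prove that, for some matrices and $\eps=1/4$, any $D$ non-negative factors need $L^{1+1/D-o(1)}$ entries. We also give a randomized construction whose cost is the above size, up to factors polylogarithmic in the dimension and the conditioning. The resulting diffusion can be run asynchronously.
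\end{abstract}

\noindent\textbf{Categories:} G.1.3 Numerical Linear Algebra; G.1.0 Parallel algorithms.\\
\textbf{Keywords:} diffusion, non-negative matrix, sparse factorization, absorbing Markov chain, PageRank, distributed computation.

\section{Introduction}\label{sec:intro}

An iterative method for a large sparse linear system has two costs. One is the number of arithmetic operations. The other is the number of rounds, that is, of successive sparse matrix-vector products, each of which needs the result of the previous one. Both usually grow without bound when the spectral radius of the iteration matrix approaches one, and adding processors does not reduce the second.

In this paper, we consider the equation
$$X=\Pb X+B,$$
where $\Pb$ is a non-negative $N\times N$ matrix with $\rho(\Pb)<1$ and $B\ge0$. The D-iteration, which descends from \cite{opic}, solves it by moving fluid: a node records the fluid it holds and forwards it along its column of $\Pb$. Hong, Mathieu and Burnside \cite{hmb} prove that this converges for every fair order of the nodes, and on asynchronous processors with bounded delays. Their arguments rest on non-negativity. For $\Pb=d\Pb_s$ with $\Pb_s$ stochastic, they bound the relative error after $t$ sweeps by $d^t$. On a long directed path, the fluid does need of the order of $1/(1-d)$ rounds to reach its destination.

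We ask whether this slowness is the price of non-negativity, or only the price of using the links of $\Pb$. At any fixed accuracy, the answer is the second one. Let $L$ be $N$ plus the number of non-zero entries of $\Pb$. For every integer $k\ge1$ and every $\eps\in(0,1/2]$, we find non-negative rectangular matrices $\Wb_1,\dots,\Wb_D$ such that, in $L_1$-norm,
$$|\Wb_D\cdots\Wb_1B-X|\le\eps|X|\qquad\text{for all }B\ge0,$$
with
$$D=O(k^2\eps^{-1}\log\eps^{-1})\qquad\text{and}\qquad L^{1+1/k}(k/\eps)^{O(1)}\text{ non-zero entries in all.}$$
For fixed $\eps$, a constant number of rounds is therefore enough with $O(L^{1.01})$ links. With $L^{1+o(1)}$ links, the number of rounds may grow as slowly as we wish, and with $L\log^{O(1)}L$ links it is $O(\log^2L)$. The values of the entries of $\Pb$ play no role in these bounds. We also show that the polynomial excess of links cannot be avoided when $D$ is constant, and that the factors can be computed in time close to their size.

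Methods whose speed depends little on the spectral radius are known when subtraction is allowed. Peng and Spielman \cite{ps} give a nearly linear solver of polylogarithmic depth for symmetric diagonally dominant systems. Nearly linear solvers now exist for directed Laplacians \cite{lu} and for M-matrices \cite{ajss}. They reach high accuracy at logarithmic cost, which our factorization does not. We use them in our construction, so we do not claim a faster solution of a single system. To our knowledge, constant depth with $L^{1+\delta}$ entries, for arbitrarily small $\delta$, was not known for the above guarantee, even with signed factors.

For personalized PageRank, one can store the endpoints of sampled walks \cite{fogaras}, concatenate stored segments of walks \cite{dgp}, or combine walks with a backward diffusion \cite{bippr}. Local diffusion \cite{acl} has recently been made independent of $d$ on undirected graphs \cite{lxyz}. These methods control the error entry by entry. An $L_1$ guarantee for every $B$ is more demanding: a table of endpoints may need of the order of $N^2$ entries to meet it. Shortcuts for random walks appear in \cite{km}, where exit laws of clusters are stored explicitly. For reachability, Thorup \cite{thorup} conjectured that few additional links always give polylogarithmic diameter, and Hesse \cite{hesse} disproved it. Our problem differs in that we add nodes and may lose a fraction $\eps$ of the fluid.

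Concerning distributed computation, the factors define an ordinary D-iteration on a larger, acyclic graph. It needs no synchronization, and it ends within $2D+1$ times the largest delay. Following one particle through this graph gives an approximate personalized PageRank sample, from any node, in $O(D)$ operations.

In Section \ref{sec:frame}, we fix the notations and reduce the problem to absorbing chains. Section \ref{sec:main} proves the factorization theorem. Section \ref{sec:lower} gives the lower bound, and Section \ref{sec:dist} describes the distributed scheme. Finally, Section \ref{sec:cost} bounds the cost of computing the factors.

\section{General framework}\label{sec:frame}

The notations are as follows:
\begin{itemize}
\item $\Pb=(p_{ij})$ is a non-negative matrix indexed by $\Omega=\{1,\dots,N\}$, with $N\ge3$;
\item $L$ is $N$ plus the number of non-zero entries of $\Pb$;
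\item $\Gb=(\Ib-\Pb)^{-1}$ when $\rho(\Pb)<1$;
\item $|X|$ is the sum of the absolute values of the entries of a vector or an array, and $\|X\|$ is the Euclidean norm;
\item inequalities, minima, positive parts, square roots and products of vectors are taken entry by entry, and $u\otimes v$ is the array $(u(s)v(i))_{s,i}$;
\item $k\ge1$ is an integer and $\eps\in(0,1/2]$. All implied constants are absolute.
\end{itemize}

\begin{definition}
An \emph{$\eps$-factorization} of $\Gb$ is a product $\Wb=\Wb_D\cdots\Wb_1$ of non-negative rectangular matrices such that $|\Wb B-\Gb B|\le\eps|\Gb B|$ for all $B\ge0$. Its \emph{depth} is $D$. Its \emph{size} is the total number of non-zero entries of the factors.
\end{definition}

\subsection{Absorbing chains}

An \emph{absorbing chain} is a finite Markov chain in which every state can reach an absorbing state, called a \emph{sink}. A \emph{transition} is a move of positive probability from a state that is not a sink. The \emph{exit law} $h_x$ is the law of the sink reached from $x$. For chains we use row vectors: a stochastic matrix $R$ sends the law $q$ to $qR$.

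\begin{property}\label{pr:chain}
Assume $\rho(\Pb)<1$. Let $c\in[1,2]^N$ and $w^T=c^T\Gb$. Consider the chain that moves from $j\in\Omega$ to $i\in\Omega$ with probability $w_ip_{ij}/w_j$, and to a sink labelled $j$ with probability $c_j/w_j$. It is absorbing and has at most $L$ transitions. If a product $C$ of non-negative matrices satisfies $|C(j,\cdot)-h_j|\le\eps/2$ for all $j\in\Omega$, then $\Gb$ has an $\eps$-factorization of the same depth and size.
\end{property}
\begin{proof}
The probabilities sum to one because $w^T=w^T\Pb+c^T$. The expected number of visits to $i$ from $j$ is $w_i\Gb_{ij}/w_j$, so $h_j(i)=c_i\Gb_{ij}/w_j$. Set $\Wb=\diag(c)^{-1}C^T\diag(w)$, and merge the diagonal matrices with the extreme factors. The $j$-th column of $\Wb-\Gb$ has norm at most $w_j\eps/2\le\eps\sum_i\Gb_{ij}$. Multiply by $B_j\ge0$ and sum over $j$.
\end{proof}

\subsection{Entropy}

For probability vectors, set $\Ent(u)=-\sum_iu(i)\ln u(i)$ and $\KL(u,v)=\sum_iu(i)\ln(u(i)/v(i))$. We will measure the progress of a walk by the entropy of its exit law, as is done in the study of harmonic functions (cf. \cite{bdky}).

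\begin{property}\label{pr:ent}
Let $u,v$ be probability vectors.
\begin{enumerate}
\item[(i)] If $u$ is random with mean $v$, then $\E\KL(u,v)=\Ent(v)-\E\Ent(u)$.
\item[(ii)] $\KL(u,v)\ge\|\sqrt u-\sqrt v\|^2$, and $\|\sqrt u-\sqrt v\|^2\le|u-v|\le2\|\sqrt u-\sqrt v\|$.
\item[(iii)] For $K\ge e$, $\KL(u,v)\ge(\ln K-1)\,|(u-Kv)^+|$.
\end{enumerate}
\end{property}
\begin{proof}
Point (i) follows by expanding the logarithm. We can write $\KL(u,v)$ as a sum of terms $a\ln(a/b)-a+b$. From $\ln(a/b)\ge2(1-\sqrt{b/a})$ we get
\begin{equation}\label{eq:hell}
a\ln(a/b)-a+b\ge(\sqrt a-\sqrt b)^2 .
\end{equation}
When $a>Kb$, the left side is also at least $a(\ln K-1)$. This gives (iii) and the first part of (ii). The rest follows from $|a-b|=|\sqrt a-\sqrt b|(\sqrt a+\sqrt b)$ and Cauchy--Schwarz.
\end{proof}

\section{Reduction to a constant number of rounds}\label{sec:main}

In this section, we start from any absorbing chain with at most $L$ transitions and at most $L$ sinks, where $L\ge3$. We set
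$$\frac1\eta=\Big\lceil\frac{144k}{\eps}\Big\rceil,\quad K=\frac{eL^{1/k}}{\eta},\quad\lambda=\ln K-1,\quad D=\frac{2k}{\eta}\Big\lceil\log_2\frac{16}{\eps}\Big\rceil,\quad M=K\Big(\frac{16D}{\eps}\Big)^2 .$$
Then $D\le1/(9\eta^2)$, $\ln L\le k\lambda$ and $\ln(L/\eta^3)\le3k\lambda$.

The plan is to cut the walk into jumps. A jump ends when a part of the exit law, of mass about $\eta$, has become $K$ times more likely than at the start of the jump. By entropy, there are about $k/\eta$ jumps. We then replace the law of each jump by a list of samples. Sampling reproduces the exit law well, except possibly for this exceptional part.

The exceptional parts add up to about $k$, which is too much, and a second observation is needed. An exceptional part does harm only if the same jump also dilutes the fluid by a factor $K$. Such a dilution occurs only $O(k)$ times on average, however many jumps there are. The total error is therefore $O(k\eta)$.

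\subsection{Small steps}

We first slow the chain down, so that a jump cannot overshoot its target.

\begin{lemma}\label{lem:small}
There is an absorbing chain with the same sinks and $n\le2L/\eta$ states, which contains the original states with unchanged exit laws, and in which $|h_y-h_x|\le2\eta$ for every transition $x\to y$.
\end{lemma}
\begin{proof}
Replace each choice among more than two transitions by a balanced binary tree of choices. There are then at most $L$ states other than sinks. Each of them, say $v$, moves to some $v_1$ with probability $p$ and to some $v_0$ otherwise (possibly $v_0=v_1$).

Insert a path of states $(v,t)$, $t\in\{0,\eta,2\eta,\dots,1\}$, whose ends are identified with $v_0$ and $v_1$. From $v$, move to a value of $t$ obtained by rounding $p$ up or down at random, with mean $p$. Inside the path, perform the simple random walk. The walk leaves the path at $t=1$ with probability $p$, so the exit laws are unchanged. The exit law of $(v,t)$ is $(1-t)h_{v_0}+th_{v_1}$. Hence each transition changes $h$ by at most $\eta|h_{v_1}-h_{v_0}|\le2\eta$.
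\end{proof}

From now on, we work with this chain.

\subsection{Long jumps}

Set $\psi(x,y)=|(h_y-Kh_x)^+|$. For each state $x$, fix a set of states $\mathcal Z_x$ such that
\begin{equation}\label{eq:stop}
\{y:\psi(x,y)\ge2\eta\}\subseteq\mathcal Z_x\subseteq\{y:\psi(x,y)\ge\eta\}.
\end{equation}
The freedom left in this choice will be used in Section \ref{sec:cost}. Let $R(x,\cdot)$ be the law of the first state of the walk from $x$ that is a sink or belongs to $\mathcal Z_x$. In particular, $R(x,x)=1$ if $x$ is a sink.

\begin{lemma}\label{lem:jump}
For every state $x$:
\begin{enumerate}
\item[(i)] $\sum_yR(x,y)h_y=h_x$;
\item[(ii)] $\psi(x,y)\le3\eta$ whenever $R(x,y)>0$;
\item[(iii)] $R^D(x,\cdot)$ has mass at most $\eps/16$ outside the sinks.
\end{enumerate}
\end{lemma}
\begin{proof}
Point (i) is the strong Markov property. For (ii), we have $\psi(x,x)=0$, and $\psi(x,\cdot)<2\eta$ before the walk stops. A transition $y\to y'$ increases $\psi(x,\cdot)$ by at most $|(h_{y'}-h_y)^+|=|h_{y'}-h_y|/2\le\eta$.

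For (iii), let $Y_0=x,Y_1,\dots$ be the chain with matrix $R$. If $Y_{j+1}$ is not a sink, then $\psi(Y_j,Y_{j+1})\ge\eta$. By (i) and Property \ref{pr:ent},
$$\E\Ent(h_{Y_j})-\E\Ent(h_{Y_{j+1}})\ge\eta\lambda\Pr(Y_{j+1}\text{ is not a sink}).$$
The entropies lie in $[0,\ln L]$. The expected number of $j\ge1$ such that $Y_j$ is not a sink is thus at most $\ln L/(\eta\lambda)\le k/\eta$. So $2k/\eta$ jumps reach a sink with probability at least $1/2$, from any state. Apply this $\lceil\log_2(16/\eps)\rceil$ times.
\end{proof}

\subsection{Sampling the jumps}

We define random stochastic matrices $R_0,\dots,R_{D-1}$ and load vectors $\nu_0,\dots,\nu_D$. Let $\nu_0=\mathbf1$, the vector of ones. Given the first $j$ layers, each state $x$ draws
$$M_j(x)=\lceil M\nu_j(x)\rceil$$
samples from $R(x,\cdot)$, all samples being independent. The row $R_j(x,\cdot)$ is the empirical law of the samples of $x$, and
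$$\nu_{j+1}=\mathbf1+\nu_jR_j .$$
Thus $\nu_j\ge1$ and $|\nu_j|=(j+1)n$, and $R_j$ has at most $(M+1)Dn$ non-zero entries.

This construction does not refer to a starting state. To analyse it, fix one, $s$. Let $q_0$ be the unit mass at $s$, and set
$$q_{j+1}=q_jR_j,\qquad r_j(x)=\frac{q_j(x)}{\nu_j(x)},\qquad u_j=\sum_xq_j(x)h_x .$$
Here $q_j$ is the fluid after $j$ sampled layers, and $r_j$ is its concentration. The vector $u_j$ is the exit law that we would obtain by continuing with the exact chain, so $u_0=h_s$. The mass \emph{diluted} by layer $j$ is
$$b_j=\sum_{x,y:\ r_j(x)\ge Kr_{j+1}(y)}q_j(x)R_j(x,y).$$

\begin{lemma}[Dilution]\label{lem:dil}
For every outcome of the sampling, $\sum_{j<D}b_j\le3k$.
\end{lemma}
\begin{proof}
Let $\Phi_j=-\sum_xq_j(x)\ln r_j(x)$. Then $\Phi_0=0$, and Jensen's inequality gives
$$\Phi_D\le\ln|\nu_D|=\ln((D+1)n)\le\ln(L/\eta^3)\le3k\lambda .$$
Give the pair $(x,y)$ the probability $q_j(x)R_j(x,y)$, and let $z=r_j(x)/r_{j+1}(y)$. The mean of $\ln z$ is $\Phi_{j+1}-\Phi_j$. The mean of $1/z$ is at most $\sum_y(\nu_jR_j)(y)\,r_{j+1}(y)\le1$. Hence $\Phi_{j+1}-\Phi_j$ is at least the mean of $\ln z-1+1/z$. This function is non-negative, and is at least $\lambda$ for $z\ge K$. Therefore $\Phi_{j+1}-\Phi_j\ge\lambda b_j$, and we sum over $j$.
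\end{proof}

The next lemma starts with a truncated second moment bound, of the kind used for soft covering in information theory (cf. \cite{wyner}). It then charges the truncated mass to $b_j$.

\begin{lemma}[Error of one layer]\label{lem:layer}
Conditionally on $R_0,\dots,R_{j-1}$,
$$\E|u_{j+1}-u_j|\le2\sqrt{K/M}+12\eta\,\E b_j .$$
\end{lemma}
\begin{proof}
Each sample of $x$ carries the fluid $w_x=q_j(x)/M_j(x)\le r_j(x)/M\le q_j(x)/M$. We have $u_{j+1}=\sum w_xh_y$, where the sum is over the samples $x\to y$. Let $\bar q=q_jR$. By Lemma \ref{lem:jump}(i),
$$\E u_{j+1}=u_j=\sum_xq_j(x)h_x=\sum_y\bar q(y)h_y .$$
Call the pair $(x,y)$ \emph{spreading} if $r_j(x)>4K\bar q(y)$. Let $\bar b$ be the sum of $q_j(x)R(x,y)$ over the spreading pairs. Define $h_{xy}=\min(h_y,Kh_x)$ if $(x,y)$ is spreading, and $h_{xy}=h_y$ otherwise. In both cases,
\begin{equation}\label{eq:infl}
w_xh_{xy}\le\frac{4K}{M}\,u_j .
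\end{equation}
Indeed, the left side is at most $(K/M)q_j(x)h_x$ in the first case, and at most $(4K/M)\bar q(y)h_y$ in the second.

Write $u_{j+1}=Z+Z'$ with $Z=\sum w_xh_{xy}$. Each entry $Z(i)$ is a sum of independent non-negative terms bounded by \eqref{eq:infl}, and $\E Z(i)\le u_j(i)$. Hence $\Var Z(i)\le(4K/M)u_j(i)^2$, and $\E|Z-\E Z|\le2\sqrt{K/M}$. By Lemma \ref{lem:jump}(ii), $\E|Z'|\le3\eta\bar b$. Therefore
$$\E|u_{j+1}-u_j|\le2\sqrt{K/M}+6\eta\bar b .$$

It remains to show that $\bar b\le2\E b_j$. Condition on one given sample of $x$ being $y$, with $(x,y)$ spreading. The other samples bring to $y$ an amount of fluid whose mean is at most $\bar q(y)<r_j(x)/(4K)$. With probability at least $1/2$, this amount is at most $r_j(x)/(2K)$. The given sample brings $w_x\le r_j(x)/(2K)$. In that event,
$$r_{j+1}(y)\le q_{j+1}(y)\le r_j(x)/K,$$
so the sample is counted in $b_j$. Summing over the samples gives $\E b_j\ge\bar b/2$.
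\end{proof}

\subsection{Factorization}

\begin{theorem}[Absorbing chains]\label{th:chain}
Consider an absorbing chain with at most $L$ transitions and at most $L$ sinks. There is a product $C$ of $O(k^2\eps^{-1}\log\eps^{-1})$ rectangular stochastic matrices, with $L^{1+1/k}(k/\eps)^{O(1)}$ non-zero entries in all, such that $|C(s,\cdot)-h_s|\le\eps$ for every state $s$.
\end{theorem}
\begin{proof}
Take the product $R_0\cdots R_{D-1}$. Keep in the first factor the rows of the original states. In the last factor, redirect to one fixed sink all the mass sent outside the sinks. Call the result $C_0$. Since $\E q_D=R^D(s,\cdot)$, Lemma \ref{lem:jump}(iii) gives $\E|C_0(s,\cdot)-u_D|\le\eps/8$. With Lemmas \ref{lem:dil} and \ref{lem:layer},
$$\E|C_0(s,\cdot)-h_s|\le2D\sqrt{K/M}+36\eta k+\frac\eps8\le\frac\eps8+\frac\eps4+\frac\eps8=\frac\eps2 .$$

Let $C$ be the average of $m=\lceil24\eps^{-2}\ln L\rceil$ independent copies of $C_0$. It is again a product of $D$ stochastic matrices: the first one chooses the copy, the last one merges the copies, and the others are block diagonal. The error of $C$ at $s$ is at most the average of $m$ independent errors, each in $[0,2]$. By Hoeffding's inequality, it exceeds $\eps$ with probability at most $\exp(-m\eps^2/8)\le L^{-3}$. There are at most $2L$ original states, so all rows are correct with probability at least $1-2L^{-2}$.

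The size is at most $m(M+1)D^2n\le L^{1+1/k}(\ln L)(k/\eps)^{O(1)}$. Since $\ln L\le kL^{1/k}$, the same construction with $2k$ in place of $k$ gives the stated bounds.
\end{proof}

\subsubsection{Case $\rho(\Pb)<1$}

\begin{theorem}[Constant number of rounds]\label{th:main}
Let $\Pb$ be non-negative with $\rho(\Pb)<1$. For every integer $k\ge1$ and every $\eps\in(0,1/2]$, the matrix $(\Ib-\Pb)^{-1}$ has an $\eps$-factorization of depth $O(k^2\eps^{-1}\log\eps^{-1})$ and size $L^{1+1/k}(k/\eps)^{O(1)}$.
\end{theorem}
\begin{proof}
Apply Theorem \ref{th:chain}, with accuracy $\eps/2$, to the chain of Property \ref{pr:chain}.
\end{proof}

\begin{remark}
Let $V$ be any strictly positive vector. Conjugating $\Pb$ by $\diag(V)$ gives the same bounds for the weighted norm $|X|_v=\sum_iv_i|x_i|$ used in \cite{hmb}. The factors then depend on $V$.
\end{remark}

\subsubsection{Case $\rho(\Pb)=1$}

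Since the bounds do not involve the spectral radius, we can pass to the limit. The result is of interest when $\Pb$ has many closed classes.

\begin{theorem}\label{th:one}
Let $\Pb$ be non-negative with $V^T\Pb=V^T$ for a strictly positive $V$, and let $\mathbf\Pi=\lim_n\frac1n\sum_{t<n}\Pb^t$. There is a product $\Wb$ of non-negative matrices, with the depth and size of Theorem \ref{th:main}, such that $|\Wb B-\mathbf\Pi B|_v\le\eps|B|_v$ for every real vector $B$.
\end{theorem}
\begin{proof}
After conjugation by $\diag(V)$, the columns of $\Pb$ sum to one and $|\cdot|_v$ becomes $|\cdot|$. For $d<1$, the columns of $(1-d)(\Ib-d\Pb)^{-1}$ are probability vectors. They converge to those of $\mathbf\Pi$ as $d\to1$. Choose $d$ for which they are within $\eps/2$ of their limits, apply Theorem \ref{th:main} to $d\Pb$ with accuracy $\eps/2$, and multiply by $1-d$.
\end{proof}

\section{Lower bound}\label{sec:lower}

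We now show that a constant depth forces a polynomial excess in size. The exponent is the one known for connection networks of limited depth \cite{py}, and the proof is in the spirit of the converse bounds for common information \cite{wyner}.

\begin{theorem}\label{th:lower}
For infinitely many $N$, there is a sub-stochastic $\Pb$ with $\rho(\Pb)<1$ and $L=O(N)$ such that, for all $D$, every $\frac14$-factorization of $\Gb$ of depth $D$ has size at least $L^{1+1/D}/\log^{O(1)}L$.
\end{theorem}
\begin{proof}
\emph{The matrix.} For infinitely many $n$, there is a $6$-regular graph on $n$ vertices in which all adjacency eigenvalues but one lie in $[-2\sqrt5,2\sqrt5]$ \cite{lps}. Take $n$ large. Choose $t$ so that $\Delta=6\cdot5^{t-1}$ satisfies $\Delta\le n/(100\ln n)<5\Delta$. Let $A(s,i)$ count the non-backtracking paths of length $t$ from $s$ to $i$. The matrix $A$ is symmetric with row sums $\Delta$. Its other eigenvalues have the form $5^{t/2}(U_t(x)-U_{t-2}(x)/5)$, where $|x|\le1$ and $U_t$ is the Chebyshev polynomial of the second kind. Hence $A-\frac\Delta n\mathbf1\mathbf1^T$ has operator norm at most $\sigma=2t\sqrt\Delta$.

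The nodes of $\Pb$ are $n$ inputs, $t$ layers of $6n$ oriented edges, and $n$ outputs. The fluid follows the non-backtracking walk through the layers, and then goes to the output at which this walk ends. Each output has a loop of weight $t/(t+1)$. Thus $L=O(N)=O(n\log n)$. The column of $\Gb$ at the input $s$ has mass $t+1$ outside the outputs, and equals $(t+1)A(s,\cdot)/\Delta$ on the outputs.

Consider a $\frac14$-factorization $\Wb$ of size $S$. Since $S\ge N$, we may assume $D\le\ln n$. For an input $s$ and an output $i$, set
$$J(s,i)=\frac{\Wb_{is}}{n(t+1)},\qquad J_0(s,i)=\frac{A(s,i)}{n\Delta}.$$
Then $|J_0|=1$ and $|J-J_0|\le1/2$. It follows that $|J|\le3/2$ and $|\min(J,J_0)|\ge1/2$.

\emph{Typical pairs.} We have $\sum A(s,i)^2\le\Delta^2+n\sigma^2\le5t^2n\Delta$. So the pairs with $A>50t^2$ have $J_0$-mass at most $1/10$. The same holds for the pairs with $J>15J_0$. Therefore the set
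$$\Gamma=\{(s,i):A(s,i)\ge1,\ J(s,i)\le750t^2/(n\Delta)\}$$
has $J$-mass at least $3/10$.

\emph{Product laws.} Let $g,h$ be probability vectors, and $\theta=(100\sigma\ln n)^{-2}$. If $\xi$ is a Cauchy variable of scale $1/2$, then for $u>0$,
$$\min(u,\theta)=\sqrt{u\theta}\,e^{-|\ln(u/\theta)|/2}=\sqrt{u\theta}\ \E\,(u/\theta)^{\mathrm i\xi}.$$
So the array $\min(g\otimes h,\theta)$ is $\sqrt\theta$ times an average of tensor products of complex unit vectors. Its entries sum to at most one. Hence
\begin{equation}\label{eq:rect}
\sum_{s,i}A(s,i)\min(g(s)h(i),\theta)\le\frac\Delta n+\sigma\sqrt\theta\le\frac1{50\ln n}.
\end{equation}

\emph{A typical path.} Expanding the product $\Wb$ gives a measure on the paths $z_0,\dots,z_D$ from an input to an output, under which $(z_0,z_D)$ has measure $J$. Given that the path visits the node $z$, its two ends are independent. Call their laws $g_z$ and $h_z$. A link $z\to z'$ of mass $f$ then satisfies $f\,g_z\otimes h_{z'}\le J$.

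Among the paths whose ends $(s,i)$ lie in $\Gamma$, discard those that use a link of mass less than $1/(10S)$. Their mass is at most $1/10$. Discard also those that visit an intermediate node $z$ with $g_z(s)h_z(i)\le\theta$. By \eqref{eq:rect}, their mass is at most $\frac32D/(50\ln n)\le3/100$. Some path remains. Along it, set $a_j=g_{z_j}(s)$ and $b_j=h_{z_j}(i)$. We have $a_0=b_D=1$, so
$$\Big(\frac{7500\,t^2S}{n\Delta}\Big)^D\ge\prod_{j=1}^Da_{j-1}b_j=\prod_{j=1}^{D-1}a_jb_j\ge\theta^{D-1}.$$
Since $1/\theta=4\cdot10^4t^2\Delta\ln^2n$, we get $S\ge n\Delta^{1/D}/(3\cdot10^8t^4\ln^2n)$. We conclude with $\Delta\ge n/(500\ln n)$ and $t=O(\log n)$.
\end{proof}

\begin{remark}
For fixed $\eps\le1/4$, the best exponent of $L$ in depth $D$ thus lies between $1+1/D$ and $1+O_\eps(D^{-1/2})$. We have not closed this gap. With $L\log^{O(1)}L$ entries, the best depth lies between the orders $\log L/\log\log L$ and $\log^2L$.
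\end{remark}

\section{Distributed scheme}\label{sec:dist}

A factorization defines a graph with layers $0,\dots,D$, in which $\Wb_j$ gives the links from layer $j-1$ to layer $j$. Let $\hat\Pb$ be its matrix. We run the D-iteration on $\hat\Pb$, starting with the fluid $B$ on layer $0$. To \emph{diffuse} a node means to add its fluid to its history $H$, to send this fluid along the corresponding column of $\hat\Pb$, and to reset it to zero. The nodes may be assigned to processors in any way.

\begin{theorem}[Asynchronous diffusion]\label{th:async}
Let $\Wb$ be an $\eps$-factorization of depth $D$, and $B\ge0$. Assume that fluid present on a node is diffused within time $T$, and that fluid sent arrives within time $T$, in any order. Then no fluid is left after time $(2D+1)T$, and the history of layer $D$ is then within $\eps|X|$ of $X=\Gb B$.
\end{theorem}
\begin{proof}
By induction on $j$, all the fluid that ever enters layer $j$ has arrived by time $2jT$, and has been diffused by time $(2j+1)T$. By linearity, its total is $\Wb_j\cdots\Wb_1B$. Take $j=D$.
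\end{proof}

With Theorem \ref{th:main}, this time is $O(T)$ for fixed $k$ and $\eps$, whatever $N$ and $\rho(\Pb)<1$ are. If the layers are diffused in order, each link is used once.

\begin{theorem}[Sampling]\label{th:sample}
Let $\Pb=d\Pb_s$, where $0<d<1$ and $\Pb_s$ is column-stochastic. There is a table of $L^{1+1/k}(k/\eps)^{O(1)}$ numbers with the following property. From any node $j$, it produces any number of independent samples, at $O(k^2\eps^{-1}\log\eps^{-1})$ operations each, from a law within $L_1$ distance $\eps$ of the personalized PageRank vector $((1-d)\Gb_{ij})_i$.
\end{theorem}
\begin{proof}
With $c=\mathbf1$ in Property \ref{pr:chain}, this vector is $h_j$. Store an alias table for each row of each factor of Theorem \ref{th:chain}, and follow one particle through the factors. Each factor costs $O(1)$ operations, counting a uniform random number as one.
\end{proof}

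\section{Computation cost}\label{sec:cost}

To draw the samples of Section \ref{sec:main} directly, we would have to simulate walks of length $1/(1-d)$ or more. In this section, we first shorten the walks by local modifications of the chain, and only then sample the jumps. We count operations in exact arithmetic, including draws from standard distributions. We use three known results.

\begin{itemize}
\item[(T1)] Let $\mathbf M=a\Ib-\mathbf C$ have $m$ non-zero entries, with $\mathbf C\ge0$ and $\rho(\mathbf C)<a$. Let $\kappa$ bound the row and column sums of $a\mathbf M^{-1}$. Given $b$, one can find $x$ such that $\|\mathbf Mx-b\|\le\delta\|b\|$ with probability $1-\delta$, in $m\log^{O(1)}(m\kappa/\delta)$ operations. This is \cite[Theorem 2]{ajss}, run with the solver of \cite[Corollary 1.2]{lu}.
\item[(T2)] Take $O(\zeta^{-2}\log(1/\delta))$ vectors $\xi$ with independent standard Cauchy entries. For any fixed $u$, the median of the numbers $|\xi^Tu|$ is within a factor $1\pm\zeta$ of $|u|$ with probability $1-\delta$ \cite{indyk}.
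\item[(T3)] Consider a sum of independent positive semi-definite $n\times n$ matrices, each of norm at most $\varrho$, whose mean is $\preceq\mu\Ib$. For $t\ge e\mu$, its norm exceeds $t$ with probability at most $n(e\mu/t)^{t/\varrho}$ \cite{tropp}. By passing to the limit, this also holds for Poisson sums.
\end{itemize}

\subsection{Flows}

A \emph{flow} is a directed graph on $N$ sources, $N$ inner nodes and $N$ sinks, with a value $f_a>0$ on each arc. Parallel arcs are allowed, but loops and isolated nodes are not. No arc enters a source or leaves a sink. The total value leaving the sources is one. At each inner node $v$, the incoming and outgoing values have the same sum $\nu_v$, and some sink can be reached from $v$. Sources and sinks are called \emph{terminals}.

The walk of the flow chooses a source, and then its successive arcs, in proportion to the values. It uses the arc $a$ on average $f_a$ times, so it makes on average $\ell=\sum_v\nu_v$ visits to inner nodes. Let $J$ be the joint law of its source and its sink. Let $h_x$ be the exit law from $x$, and $g_x$ the law of the source reached from $x$ in the reversed flow. The walks issued from the source $s$ account for a part $g_v(s)$ of the visits to $v$.

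For an arc $a=(x\to x')$ and a function $\phi$ on the nodes, write $\nabla_a\phi=\phi(x')-\phi(x)=\chi_a^T\phi$. We set
$$y_a=|\nabla_ag|,\qquad z_a=|\nabla_ah|,\qquad\alpha_a=\|\nabla_a\sqrt g\|,\qquad\beta_a=\|\nabla_a\sqrt h\|.$$
By Property \ref{pr:ent}, $\alpha_a^2\le y_a\le2\alpha_a$ and $\beta_a^2\le z_a\le2\beta_a$.

Let $\Ab$ be the matrix on the inner nodes with $\Ab_{vv}=\nu_v$, and with $-\Ab_{xx'}$ equal to the total value from $x$ to $x'$. On all $3N$ nodes, let
$$\Ub=\sum_af_a\chi_a\chi_a^T+\frac1{2N}\diag(\mathbf1_{\text{terminals}}).$$
This matrix is positive definite, and its inner block is $\Ab+\Ab^T$. We extend $\Ab^{-1}$ by zeros on the terminals, and set
$$\omega_a=\chi_a^T\Ub^{-1}\chi_a,\qquad t_{ba}=|\chi_b^T\Ab^{-1}\chi_a|.$$

\begin{lemma}\label{lem:basic}
Let $v$ be an inner node, and $\pi_v$ the probability that the walk visits it.
\begin{enumerate}
\item[(i)] $\sum_af_a\alpha_a^2\le\ln N$ and $\sum_af_a\beta_a^2\le\ln N$.
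\item[(ii)] $J\ge\pi_v\,g_v\otimes h_v$, and $\sum_{b\text{ leaving }v}f_bz_b\le2\pi_v$.
\item[(iii)] $\sum_af_a\omega_a\le3N$, and $\omega_a\ge1/(2\nu_v)$ if $a$ is incident to $v$.
\item[(iv)] $\sum_af_at_{ba}^2\le4\omega_b$ and $t_{ba}\le2\sqrt{\omega_a\omega_b}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) By Property \ref{pr:ent}, $\sum_af_a\beta_a^2\le-\sum_af_a\nabla_a\Ent(h)$. The inner nodes cancel in the last sum, which is the mean entropy of $h$ at the sources. For $g$, reverse the flow.

(ii) Given that the walk visits $v$, its future has a law that does not depend on its source. The source therefore has law $g_v$, which gives the first claim. If $b$ leaves $v$, then $z_b$ is at most twice the probability of never returning to $v$ after $b$. The expected number of departures from $v$ without return is $\pi_v$.

(iii) The sum is at most the trace of $\Ub^{-1}\Ub$. For every $\phi$, we have $(\nabla_a\phi)^2\le\omega_a\,\phi^T\Ub\phi$. Apply this to the indicator of $v$.

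(iv) Let $\phi=(\Ab^{-1})^T\chi_b$, so that $t_{ba}=|\nabla_a\phi|$. Then $\phi^T\Ub\phi=2\nabla_b\phi\le2(\omega_b\,\phi^T\Ub\phi)^{1/2}$. Hence $\phi^T\Ub\phi\le4\omega_b$, and both bounds follow.
\end{proof}

The next lemma is a directed version of the localization theorem of Schild, Rao and Srivastava \cite{srs}. We follow their elimination argument.

\begin{lemma}[Localization]\label{lem:loc}
Let $\Lambda=8(1+\ln N)\ln(N+1)$. For every non-negative function $w$ on the arcs,
$$\sum_af_a\Big(\sum_bf_bw_bt_{ba}\Big)^2\le\Lambda^2\sum_bf_bw_b^2 .$$
\end{lemma}
\begin{proof}
By duality, it suffices to show that $\sum_{a,b}f_af_bw'_aw_bt_{ba}\le\Lambda$ when $w,w'\ge0$ and $\sum f_bw_b^2=\sum f_aw_a'^2=1$.

Let $S$ be a set of $p$ inner nodes, and $v\in S$. For an inner node $x$, let $\phi_v(x)$ be the probability that the walk from $x$ meets $S$, and does so first at $v$. Let $\gamma_v(x)$ be the same probability in the reversed flow. Both functions are set to zero on the terminals. The vectors $\Ab\phi_v$ and $\Ab^T\gamma_v$ vanish outside $S$, and at $v$ they have the common value $\zeta_v=\gamma_v^T\Ab\phi_v=\phi_v^T\Ab\phi_v>0$. Let $\Gb_S$ be the inverse of $\Ab$ restricted to the inner nodes outside $S$, extended by zeros. Block inversion gives
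\begin{equation}\label{eq:elim}
\Gb_{S\setminus\{v\}}-\Gb_S=\phi_v\gamma_v^T/\zeta_v .
\end{equation}

Let $u=\phi_v+1/p$ and $\Psi(r)=r\ln(pr)-r$. Since $u$ is constant on the terminals, conservation gives $\sum_af_a\nabla_a\Psi(u)=0$. Moreover, $\Psi'(u)=\ln(pu)$ vanishes on the terminals and on $S\setminus\{v\}$. By \eqref{eq:hell},
$$\sum_af_a(\nabla_a\sqrt u)^2\le\sum_{a=(x\to x')}f_a\big[\nabla_a\Psi(u)-\Psi'(u(x))\nabla_au\big]=\sum_{x\text{ inner}}\Psi'(u(x))(\Ab\phi_v)_x=\zeta_v\ln(p+1).$$
By Cauchy--Schwarz,
$$\Big(\sum_bf_bw_b|\nabla_b\phi_v|\Big)^2\le2\zeta_v\ln(p+1)\,Q_v,\qquad Q_v=\sum_{b=(x\to x')}f_bw_b^2\,(u(x)+u(x')).$$
Since $\sum_{v\in S}\phi_v\le1$, we have $\sum_{v\in S}Q_v\le4$. In the reversed flow, the same bounds hold for $\gamma_v$ and $w'$, with numbers $Q'_v$. Some $v\in S$ satisfies $Q_v+Q'_v\le8/p$. For this $v$,
$$\frac1{\zeta_v}\Big(\sum_bf_bw_b|\nabla_b\phi_v|\Big)\Big(\sum_af_aw'_a|\nabla_a\gamma_v|\Big)\le\frac{8\ln(p+1)}p .$$
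Start from the set of all inner nodes, and remove such a node $v$ at each step. The matrices \eqref{eq:elim} add up to $\Ab^{-1}$, and the last bounds add up to at most $\Lambda$.
\end{proof}

\subsection{Bypassing nodes}

Let $a=(x\to v)$ and $b=(v\to x')$ meet at an inner node. A \emph{bypass} of amount $m\le\min(f_a,f_b)$ subtracts $m$ from $f_a$ and $f_b$, and creates an arc $x\to x'$ of value $m$. Loops and arcs of value zero are deleted. This is the splitting-off operation, which also underlies the degree-preserving elimination of \cite{lu}. It reduces $\ell$ by at least $m$.

\begin{lemma}\label{lem:ident}
Assume that bypasses $(a_n,b_n,m_n)$ on arcs of $f$ produce a flow $f'$, with laws $J'$ and $h'$. Then
$$J-J'=\sum_nm_n\,\nabla_{a_n}g\otimes\nabla_{b_n}h',$$
and, for every arc $b$ of $f$ leaving an inner node,
$$|\nabla_b(h'-h)|\le\sum_nm_n\,t_{ba_n}\,|\nabla_{b_n}h'| .$$
\end{lemma}
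\begin{proof}
Consider the bilinear form
$$\mathcal B_f(\gamma,\phi)=\sum_{a=(x\to x')}f_a\gamma(x)\phi(x')-\sum_{v\text{ inner}}\nu_v\gamma(v)\phi(v).$$
A bypass adds $-m\nabla_a\gamma\,\nabla_b\phi$ to it, and deleting a loop does not change it.

If $\gamma(x)=g_x(s)$, the coefficient of $\phi(v)$ in $\mathcal B_f$ vanishes for each inner $v$, and $\mathcal B_f(\gamma,\phi)=\sum_iJ(s,i)\phi(i)$. In the same way, if $\phi(x)=h'_x(i)$, then $\mathcal B_{f'}(\gamma,\phi)=\sum_s\gamma(s)J'(s,i)$ for every $\gamma$. Making both choices gives the first claim.

For the second, take $\gamma=(\Ab^{-1})^T\chi_b$, which vanishes on the sources. Then $\mathcal B_f(\gamma,h)=\mathcal B_{f'}(\gamma,h')=0$. Since $h'=h$ on the sinks, $\mathcal B_f(\gamma,h'-h)=-\nabla_b(h'-h)$. Hence $\nabla_b(h'-h)=-\sum_nm_n\nabla_{a_n}\gamma\,\nabla_{b_n}h'$.
\end{proof}

We now define a \emph{pass} with parameter $\tau\le1/30$. For an inner node $v$, let
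$$\delta_v=\frac1{\nu_v}\Big(\sum_{a\text{ entering }v}f_ay_a+\sum_{b\text{ leaving }v}f_bz_b\Big).$$
\begin{enumerate}
\item Choose a set of \emph{active} inner nodes. It must contain every $v$ with $\delta_v\le\sqrt\tau/2$, and no $v$ with $\delta_v>\sqrt\tau$.
\item Choose $\hat\omega_a\in[\omega_a,2\omega_a]$. Set $c_a=\min(f_a,\tau^2/\hat\omega_a)$ and $m_{ab}=\min(c_a,c_b)$.
\item For each active $v$, each $a$ entering $v$ and each $b$ leaving $v$, propose the bypass $(a,b,m_{ab})$ a Poisson number of times, with mean $\tau f_af_b/(\nu_vm_{ab})$. These numbers are independent.
\item Execute the proposals $(a_n,b_n,m_n)$ in any order. The amount actually used, $\tilde m_n$, is the minimum of $m_n$ and of the values left on $a_n$ and $b_n$.
\end{enumerate}
The pass \emph{succeeds} if
\begin{equation}\label{eq:succ}
\sum_nm_n\big(\chi_{a_n}\chi_{a_n}^T+\chi_{b_n}\chi_{b_n}^T\big)\preceq\Ub/2 .
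\end{equation}
In that case, the new matrix satisfies $\Ub'\succeq\Ub/2$, and the result is a flow. Indeed, by conservation, the set of inner nodes that cannot reach a sink has no arc entering or leaving it. Its indicator is in the kernel of $\Ub'$, so this set is empty.

\begin{lemma}[One pass]\label{lem:pass}
A pass fails with probability at most $3N\exp(-1/(4\tau^2))$. The number of arcs increases by at most $12N/\tau$ in expectation. Moreover,
$$\E\ell'\le(1-\tau/2)\ell+32\ln N,\qquad\E\big[\,|J'-J|\,\mathbf1_{\rm success}\big]=O(\tau^{3/2}\ln^3N).$$
\end{lemma}
\begin{proof}
For a function $F$ of the pairs $(a,b)$, write $\langle F\rangle=\sum_{v\text{ active}}\sum_{a,b}(f_af_b/\nu_v)F(a,b)$. The sum $\sum_nm_nF(a_n,b_n)$ has mean $\tau\langle F\rangle$ and variance $\tau\langle mF^2\rangle$. We also use the Mecke formula: seen from one proposal, the other proposals have the law of the whole Poisson family. By Lemma \ref{lem:basic}(i), $\langle y_a^2\rangle$ and $\langle z_b^2\rangle$ are at most $4\ln N$.

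\emph{Failure.} After conjugation by $\Ub^{-1/2}$, each term of \eqref{eq:succ} has norm at most $2\tau^2$, and the mean of the sum is $\preceq2\tau\Ib$. Apply (T3) with $t=1/2$, and use $4e\tau\le1/e$.

\emph{Arcs.} A bypass increases the number of arcs only if it exhausts neither $a$ nor $b$. This requires $m_{ab}=\tau^2/\max(\hat\omega_a,\hat\omega_b)$. The mean number of such proposals is at most $\tau^{-1}\langle\hat\omega_a+\hat\omega_b\rangle\le12N/\tau$.

\emph{Length.} Fix a proposal $(a,b,m)$. Let $O_a$ be the total amount of the other proposals that involve $a$. Its mean is at most $2\tau f_a$. The value left on $a$ is at least $(f_a-O_a)^+\ge m(1-O_a/f_a)$, and the same holds for $b$. So $m-\tilde m\le m(O_a/f_a+O_b/f_b)$, and for $F\ge0$,
\begin{equation}\label{eq:short}
\E\sum_n(m_n-\tilde m_n)F(a_n,b_n)\le4\tau^2\langle F\rangle .
\end{equation}
With $F=1$, we get $\E\sum\tilde m_n\ge\frac\tau2\sum_{v\text{ active}}\nu_v$. By Lemma \ref{lem:basic}(i), $\sum_v\nu_v\delta_v^2\le16\ln N$. The inactive nodes thus contribute at most $64\tau^{-1}\ln N$ to $\ell$, and the bound on $\E\ell'$ follows.

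\emph{Error.} By Lemma \ref{lem:ident}, a successful pass gives $J-J'=E_1-E_2+E_3$, where
\begin{gather*}
E_1=\sum_nm_n\nabla_{a_n}g\otimes\nabla_{b_n}h,\qquad E_2=\sum_n(m_n-\tilde m_n)\nabla_{a_n}g\otimes\nabla_{b_n}h,\\
E_3=\sum_n\tilde m_n\nabla_{a_n}g\otimes\nabla_{b_n}(h'-h).
\end{gather*}
By \eqref{eq:short}, $\E|E_2|\le4\tau^2\langle y_az_b\rangle\le16\tau^2\ln N$.

The term $E_1$ has mean zero, because $\sum_{b\text{ leaving }v}f_b\nabla_bh=0$. Set $\bar g_a=2\sqrt{g_v}\,\nabla_a\sqrt g$ and $\bar h_b=2\sqrt{h_v}\,\nabla_b\sqrt h$. Then $|\nabla_ag-\bar g_a|=\alpha_a^2$, $|\nabla_bh-\bar h_b|=\beta_b^2$ and $|\bar g_a|\le2y_a$. Since $\delta_v\le\sqrt\tau$ on the active nodes,
$$\big\langle|\nabla_ag\otimes\nabla_bh-\bar g_a\otimes\bar h_b|\big\rangle\le\langle\alpha_a^2z_b+2y_a\beta_b^2\rangle\le3\sqrt\tau\ln N .$$
Hence $\E|E_1|\le\E|Z-\E Z|+6\tau^{3/2}\ln N$, with $Z=\sum_nm_n\bar g_{a_n}\otimes\bar h_{b_n}$. By Cauchy--Schwarz and Lemma \ref{lem:basic}(ii),
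$$\big(\E|Z-\E Z|\big)^2\le\sum_{J(s,i)>0}\frac{\Var Z(s,i)}{J(s,i)}\le16\tau\Big\langle\frac{m_{ab}\alpha_a^2\beta_b^2}{\pi_v}\Big\rangle\le64\tau^3\ln N .$$
The last step uses $m_{ab}\le2\tau^2\nu_v$, which comes from Lemma \ref{lem:basic}(iii), and $\sum_{b\text{ leaving }v}f_b\beta_b^2\le2\pi_v$.

For $E_3$, set $Y(a)=\sum_nm_ny_{a_n}t_{b_na}$. By Lemma \ref{lem:ident} and Cauchy--Schwarz,
\begin{equation}\label{eq:e3}
|E_3|^2\le\Big(\sum_nm_n|\nabla_{b_n}h'|^2\Big)\Big(\sum_nm_nY(a_n)^2\Big).
\end{equation}
In a successful pass, the left side of \eqref{eq:succ} is $\preceq\Ub'$. Apply this to the coordinates of $\sqrt{h'}$, and use Lemma \ref{lem:basic}(i) for $f'$. The first factor of \eqref{eq:e3} is then at most $4(\ln N+1)$.

In the second factor, a proposal $(a,b)$ contributes $m_{ab}y_at_{ba}\le2\tau^2y_a$ to its own $Y(a)$, by Lemma \ref{lem:basic}(iv). By the Mecke formula, the mean of this factor is at most
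$$32\tau^5\ln N+2\tau\sum_af_a\E\,[Y(a)^2] .$$
We have $\E Y(a)=\tau\sum_bf_bw_bt_{ba}$. Here $w_b$ is the $f$-weighted average of $y$ over the arcs entering the tail of $b$ if this tail is active, and $w_b=0$ otherwise. Since $\sum f_bw_b^2\le4\ln N$, Lemma \ref{lem:loc} gives $\sum_af_a(\E Y(a))^2\le4\tau^2\Lambda^2\ln N$. By Lemma \ref{lem:basic}(iv),
$$\sum_af_a\Var Y(a)\le4\tau\langle m_{ab}\,y_a^2\,\omega_b\rangle\le16\tau^3\ln N .$$
The second factor thus has mean $O(\tau^3\Lambda^2\ln N)$, and $\E[\,|E_3|\,\mathbf1_{\rm success}]=O(\tau^{3/2}\Lambda\ln N)$.
\end{proof}

\subsection{Construction of the factors}

\begin{theorem}[Construction]\label{th:algo}
Let $\Pb$ be non-negative with $\rho(\Pb)<1$, and let $\kappa$ be a given upper bound on the column sums of $\Gb$ (for PageRank, $\kappa=1/(1-d)$). A randomized algorithm returns, with probability $1-O(1/N)$, an $\eps$-factorization of $\Gb$ of depth $O(k^2\eps^{-1}\log\eps^{-1})$. Its size and the expected number of operations are at most
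$$L^{1+1/k}\big(k\log(N\kappa)/\eps\big)^{O(1)}.$$
\end{theorem}
\begin{proof}
We write $\mathrm{poly}$ for quantities bounded by $(\log(N\kappa)/\eps)^{O(1)}$. It suffices to reach an error $O(\eps)$ and an exponent $1+O(1/k)$, since $\eps$ and $k$ can be rescaled.

\emph{The chain.} By (T1), find $w$ such that $c^T=w^T(\Ib-\Pb)$ has its entries in $[1,2]$. Form the chain of Property \ref{pr:chain}, with exit laws $h_j$. From any state, its mean number of steps is at most $\max_iw_i\le2\kappa$. Let $\mathbf Q=\diag(w)\Pb\diag(w)^{-1}$.

\emph{One attempt.} We keep a set $\Sigma\subseteq\Omega$ of pending nodes, initially $\Omega$. Let $\mu^*$ be the average of the uniform laws on $\Sigma$ and on $\Omega$. By (T1) and a normalization, find $x$ such that $\mu=(\Ib-\mathbf Q)x$ is a probability vector with $\mu\ge\mu^*/2$. Give each $j\in\Omega$ a source, joined to $j$ by an arc of value $\mu_j$. Give each transition out of $j$, except a loop, the value $x_j$ times its probability. This is exactly a flow. It has $J(j,\cdot)=\mu_jh_j$, at most $2L$ arcs, and $\ell\le2\kappa$.

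Let $c_0$ be a small absolute constant. Run $r$ passes, with
$$\tau=\Big(\frac{c_0\,\eps}{\ln^3N\,\ln(3\kappa)}\Big)^2,\qquad r=\lceil2\tau^{-1}\ln(3\kappa)\rceil .$$
By Lemma \ref{lem:pass}, all passes succeed with probability at least $9/10$. In expectation restricted to this event, the change in $J$ is $O(c_0\eps)$, the final $\ell$ is at most $1+64\tau^{-1}\ln N$, and the number of arcs is $L\cdot\mathrm{poly}$.

Unroll the final flow into an acyclic chain with $T=\lceil\ln N/(c_0\tau\eps)\rceil$ successive copies of the inner nodes. A walk that would make more than $T$ inner visits is sent to a fixed sink. This has probability at most $\ell/T$. If $h''_j$ is the exit law of source $j$ in this chain, the restricted expectation of $\sum_j\mu_j|h''_j-h_j|$ is $O(c_0\eps)$.

\emph{Cost of an attempt.} Initially, $\Ub\succeq\Ib/O(N)$, because $\mu_j\ge1/(4N)$. Each successful pass divides this bound by at most two, and the entries of $\Ub$ remain $O(\kappa)$. So the M-matrices $\Ub$ and $\Ab$ have condition numbers at most $2^{\mathrm{poly}}$. By (T1), their systems are solved to precision $2^{-\mathrm{poly}}$ in $\mathrm{poly}$ operations per arc.

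For a vector $\xi$, one system in $\Ab$ gives $\xi^Th_x$ for all $x$, and one system in $\Ab^T$ gives $\xi^Tg_x$. By (T2), $\mathrm{poly}$ such systems give all the $y_a$ and $z_b$ within $10\%$, up to an additive error $\sqrt\tau/100$. This is enough to choose the active nodes. The $\hat\omega_a$ are obtained from $\mathrm{poly}$ systems in $\Ub$, by the random projection of \cite{ss}.

To draw the proposals, each arc $a$ incident to an active node draws there a Poisson number of partners, with mean $\tau f_a/c_a$, in proportion to their values. A pair $(a,b)$ is then kept with probability $m_{ab}^{-1}/(c_a^{-1}+c_b^{-1})$. The sum $\sum_af_a/c_a$ is at most the number of arcs plus $6N/\tau^2$.

The expected cost of an attempt, counted until its first failure, is thus $L\cdot\mathrm{poly}$. We abandon an attempt that exceeds ten times this bound. For $c_0$ small enough, Markov's inequality shows that, with probability at least $1/2$, an attempt is completed and $\sum_j\mu_j|h''_j-h_j|\le\eps/16$. Since $\mu_j\ge1/(4\,\#\Sigma)$ on $\Sigma$, at least half of the pending nodes then have $|h''_j-h_j|\le\eps/2$.

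\emph{All the nodes.} After each attempt, estimate $|h''_j-h_j|$ by (T2). This uses (T1) on the original chain and back substitution on the acyclic one. Remove from $\Sigma$ the nodes whose estimate is at most $3\eps/4$, and assign them to this attempt. With probability $1-O(1/N)$, the set $\Sigma$ is empty after $O(\log N)$ attempts, and every node has error at most $\eps$. We stop after that many attempts in any case.

Take the union of the acyclic chains, with their sinks identified. It has $L'=L\cdot\mathrm{poly}$ transitions and all its paths have length $\mathrm{poly}$. For each $j$, it has a state whose exit law is within $\eps$ of $h_j$.

\emph{The jumps.} Apply Section \ref{sec:main} to this chain, with $L'$ in place of $L$. The numbers $\xi^Th_x$ are now computed exactly, by back substitution and by linear interpolation along the paths of Lemma \ref{lem:small}. We have
$$\psi(x,y)=\tfrac12\big(|h_y-Kh_x|+1-K\big).$$
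By (T2), $O(K^2\eta^{-2}\log n)$ vectors $\xi$, drawn once, give $\psi$ within $\eta/3$ for all pairs of states, with probability $1-1/N$. Let $\mathcal Z_x$ be the set of states whose estimate is at least $3\eta/2$. It satisfies \eqref{eq:stop}, and membership is tested in $O(K^2\eta^{-2}\log n)$ operations.

A sample of $R(x,\cdot)$ is obtained by simulating the walk, which takes $\mathrm{poly}\cdot\eta^{-2}$ steps on average. The construction in the proof of Theorem \ref{th:chain} therefore costs $L^{1+O(1/k)}k^{O(1)}\mathrm{poly}$ operations in expectation, and fails with probability $O(1/N)$. Keep the row assigned to each $j$, and conclude by Property \ref{pr:chain}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

In this paper, we showed that every non-negative system with spectral radius less than one can be replaced, at any fixed relative $L_1$ accuracy, by a non-negative diffusion that ends after a constant number of rounds and uses $O(L^{1+\delta})$ links, for any fixed $\delta>0$. The new links can be computed in time close to this bound, with a polylogarithmic dependence on the conditioning, and they serve all vectors $B\ge0$.

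Two questions remain open. The first is the exact exponent in depth $D$, which lies between $1+1/D$ and $1+O_\eps(D^{-1/2})$. The second is whether the dependence on $1/\eps$ can be made polylogarithmic without subtraction. Our constants are large, and we have made no experimental evaluation.

\begin{thebibliography}{99}
\bibitem{opic} S. Abiteboul, M. Preda, and G. Cobena. Adaptive on-line page importance computation. In \emph{WWW}, 2003.
\bibitem{ajss} A. Ahmadinejad, A. Jambulapati, A. Saberi, and A. Sidford. Perron-Frobenius theory in nearly linear time: positive eigenvectors, M-matrices, graph kernels, and other applications. In \emph{SODA}, 2019. arXiv:1810.02348.
\bibitem{acl} R. Andersen, F. Chung, and K. Lang. Local graph partitioning using PageRank vectors. In \emph{FOCS}, 2006.
\bibitem{bdky} I. Benjamini, H. Duminil-Copin, G. Kozma, and A. Yadin. Disorder, entropy and harmonic functions. \emph{Ann. Probab.}, 43, 2015.
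\bibitem{lu} M. B. Cohen, J. Kelner, R. Kyng, J. Peebles, R. Peng, A. B. Rao, and A. Sidford. Solving directed Laplacian systems in nearly-linear time through sparse LU factorizations. In \emph{FOCS}, 2018. arXiv:1811.10722.
\bibitem{dgp} A. Das Sarma, S. Gollapudi, and R. Panigrahy. Estimating PageRank on graph streams. \emph{J. ACM}, 58, 2011.
\bibitem{fogaras} D. Fogaras, B. R\'acz, K. Csalog\'any, and T. Sarl\'os. Towards scaling fully personalized PageRank: algorithms, lower bounds, and experiments. \emph{Internet Math.}, 2, 2005.
\bibitem{hesse} W. Hesse. Directed graphs requiring large numbers of shortcuts. In \emph{SODA}, 2003.
\bibitem{hmb} D. Hong, F. Mathieu, and G. Burnside. Convergence of the D-iteration algorithm: convergence rate and asynchronous distributed scheme. arXiv preprint, January 2013.
\bibitem{indyk} P. Indyk. Stable distributions, pseudorandom generators, embeddings, and data stream computation. \emph{J. ACM}, 53, 2006.
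\bibitem{km} J. Kelner and A. Madry. Faster generation of random spanning trees. In \emph{FOCS}, 2009.
\bibitem{lxyz} R.-H. Li, Q. Xu, Y. Yang, and J. Zhou. Nearly optimal Personalized PageRank computation. arXiv:2610.06959, 2026.
\bibitem{bippr} P. Lofgren, S. Banerjee, and A. Goel. Personalized PageRank estimation and search: a bidirectional approach. In \emph{WSDM}, 2016.
\bibitem{lps} A. Lubotzky, R. Phillips, and P. Sarnak. Ramanujan graphs. \emph{Combinatorica}, 8, 1988.
\bibitem{ps} R. Peng and D. A. Spielman. An efficient parallel solver for SDD linear systems. In \emph{STOC}, 2014.
\bibitem{py} N. Pippenger and A. C. Yao. Rearrangeable networks with limited depth. \emph{SIAM J. Algebraic Discrete Methods}, 3, 1982.
\bibitem{srs} A. Schild, S. Rao, and N. Srivastava. Localization of electrical flows. In \emph{S
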